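# Global Convergence of Stochastic ADMM for Ptychography with a Known Random Probe and a Known Border

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ptychographic reconstruction is nonconvex, and the global guarantees for its stochastic solvers stop at stationary points. We prove that box-constrained forms of the stochastic ADMM of Bui and Di and of the ptychographical iterative engine (PIE) converge to the true object from every initial image. We assume one large, known probe with independent uniform phases, magnitudes bounded away from zero, scan positions drawn from all periodic pixel shifts, and an object that is known on one band of probe width. Without noise or regularization, convergence is almost sure for all batches up to a size we specify. Noise and total variation regularization add an error proportional to their size, with constants that can be very large. The full-batch algorithm with a large penalty, in contrast, never recovers a simple phase wedge from the flat start. We also show that an exponential tilt of the per-pixel step sizes gives an explicit rate. For an object of $R_1\times R_2$ probe areas, tilted PIE reaches mean square error $\epsilon$ from $O(R_1R_2(R_1+\log(1/\epsilon)))$ noiseless patterns, independently of the pixel count. At fixed accuracy, no other weights improve this order.

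## 1. Introduction

In ptychography, a localized coherent probe is moved over a specimen, and the complex transmission function is computed from the diffraction intensities of overlapping windows. Large data sets are usually processed a few windows at a time. The practical question is whether such an iteration finds the specimen or settles on an image that is right in each window and wrong in its overall phase.

The standard method of this kind is PIE [23], together with its refinements [16]. Melnyk [17, 18] interpreted these methods as stochastic gradient descent and proved stationarity guarantees. Deterministic splitting methods are likewise known to reach critical points [6, 10]. Convergence to the object has been proved near the solution, for random probes by Chen and Fannjiang [7] and for short-time Fourier data by Bendory, Eldar and Boumal [2]. Dense scans also admit direct inversion [9, 12, 20], but this says nothing about the iterative solvers. In other measurement models, Tan and Vershynin [26] proved convergence from arbitrary starts using a fresh real random measurement at each step. Recent coded diffraction guarantees use several independent masks [5, 11]. Ptychography reuses one localized probe and offers no such independence.

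For large problems, Bui and Di [4] proposed a stochastic alternating direction method of multipliers (ADMM) with per-pixel step weights. It is regularized by the weighted difference of anisotropic and isotropic total variation (AITV) [15]. They suggested that sampling may lead to better solutions than deterministic ADMM, and their experiments showed better phase images. Their theorem gives a subsequence converging to a KKT point, assuming among other things that the multiplier increments are square-summable. Later work includes mini-batch likelihood methods [19] and general results on nonconvex ADMM [28]. We know of no theorem showing that stochastic ADMM or PIE reaches the object from an arbitrary start.

This paper proves such a theorem under Assumption 3.1: a known random probe, a dense scan, and an object known on one band.

- With uniform sampling and constant steps, the mini-batch iteration converges from every initial image, up to an error proportional to the noise and the regularization weight. This holds for every penalty and for both the Gaussian and Poisson fidelities (Theorem 3.7).
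- With tilted per-pixel weights, the number of sweeps is linear in the width of the object (Theorem 3.8). For tilted PIE this order is optimal (Proposition 4.2).
- Without sampling or tilting, the iteration can be trapped forever (Theorem 4.1).

Both convergence results come from one inequality. The uniform average of the scan updates need not point toward the object. An average whose weights decay exponentially away from the known band always does. Extending a reconstruction from a known region goes back to Nawab, Quatieri and Lim [20], and exponential weights are classical in the stability theory of travelling fronts [25]. Here the algorithm follows no prescribed order, and in Theorem 3.7 the weights occur only in the proof.

Section 2 presents the model and the algorithm, and Section 3 the convergence results. Section 4 treats the full-batch method and the lower bound. Section 5 concludes, and the appendices contain the proofs.

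## 2. Mathematical Model

Let $m$ be a power of two, $D=m^2$ and $Q=\{0,\dots,m-1\}^2$. Images are defined on $\Omega=\mathbb Z_{n_1}\times\mathbb Z_{n_2}$, where $n_i=R_im$ with integers $R_i\ge2$. We put $N=n_1n_2$ and represent first coordinates in $\{0,\dots,n_1-1\}$. Each $j\in\Omega$ is a scan position, with window $W_j=j+Q$. For a probe $\omega\in\mathbb C^Q$, define
$$(S_jz)(p)=z(j+p),\qquad U_jz=\mathcal F(\omega\circ S_jz),$$
where $\mathcal F$ is the unitary DFT on $Q$ and $\circ$ is the entrywise product.

We write $\|\cdot\|$ for Euclidean and operator norms and $\|h\|_W$ for the norm of $h$ restricted to $W$. We set $\operatorname{sgn}0=1$. A *block* is a set $I=j_0+Q$ with $j_0\in m\mathbb Z^2$, and $W_I=\bigcup_{j\in I}W_j$.

The object is $z^\natural$, and $y_j=U_jz^\natural$. The data $d_j\ge0$ are arbitrary approximations of $|y_j|^2$. The object is known on the *band* $\{0\le x_1<m\}$, and the admissible images form the convex set
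$$\mathcal C=\{z:\ |z(x)|\le1\text{ for all }x,\ z=z^\natural\text{ on the band}\}.$$

### 2.1. AITV model

The non-blind model of [4], restricted to $\mathcal C$, is
$$\min_{z\in\mathcal C}\ \sum_{j}\mathcal B(|U_jz|^2,d_j)+\lambda\big(\|\nabla z\|_1-\alpha\|\nabla z\|_{2,1}\big),\qquad \lambda\ge0,\ \alpha\in[0,1].$$
Here $\nabla$ is the periodic difference operator, and the two norms are the anisotropic and isotropic total variations. The fidelity is either $\mathcal B(g,d)=\frac12\|\sqrt g-\sqrt d\|^2$ (AGM) or $\mathcal B(g,d)=\frac12\langle g-d\circ\log g,\mathbf 1\rangle$ (IPM).

For a penalty $\beta_1>0$, the proximal map of $\mathcal B(|\cdot|^2,d)/\beta_1$ acts entrywise by
$$\Pi_d(x)=\operatorname{sgn}(x)\cdot\begin{cases}\dfrac{\sqrt d+\beta_1|x|}{1+\beta_1},&\text{AGM},\\[2ex] \dfrac{\beta_1|x|+\sqrt{\beta_1^2|x|^2+4(1+\beta_1)d}}{2(1+\beta_1)},&\text{IPM}.\end{cases}\tag{1}$$
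Noise and regularization are measured together by
$$\nu=\frac1m\max_j\big\|\sqrt{d_j}-|y_j|\big\|+\frac{\lambda}{D}.$$

### 2.2. Stochastic ADMM

**Algorithm 1.** Fix $\beta_1,\beta_2>0$, a step $\sigma\in(0,1)$, a batch size $b$, weights $\psi\in\mathbb R^Q$ and a switch $\chi\in\{0,1\}$. Start from any $z^0\in\mathcal C$, any $\Upsilon^0$, and $\Lambda_j^0=0$. At iteration $t$:

1. Draw a uniformly random $b$-element set $n^t\subset\Omega$, independently of the past.
2. For $j\in n^t$, set $u_j=\Pi_{d_j}(U_jz^t-\Lambda_j^t/\beta_1)$ and $g_j=u_j+\Lambda_j^t/\beta_1-U_jz^t$.
3. Choose $v\in\operatorname{prox}_{\frac\lambda{\beta_2}(\|\cdot\|_1-\alpha\|\cdot\|_{2,1})}(\nabla z^t-\Upsilon^t/\beta_2)$, and set $r=\frac{\beta_2}{\beta_1D}\nabla^\top(v+\Upsilon^t/\beta_2-\nabla z^t)$.
4. With $P_{\mathcal C}$ the projection onto $\mathcal C$, set
$$z^{t+1}=P_{\mathcal C}\Big(z^t+\frac\sigma b\sum_{j\in n^t}S_j^\top\big[\psi\circ S_j(U_j^*g_j+r)\big]\Big).$$
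5. For $j\in n^t$, set $\Lambda_j^{t+1}=\Lambda_j^t+\chi\beta_1(u_j-U_jz^{t+1})$, and keep the other $\Lambda_j$. Set $\Upsilon^{t+1}=\Upsilon^t+\beta_2(v-\nabla z^{t+1})$.

For $\chi=1$ and $\psi=\mathbf 1$, this is the non-blind algorithm of [4] with a constant step and two changes. We project onto $\mathcal C$; box constraints were proposed as future work in [4]. We also divide by $b$, whereas [4] divides at each pixel by the number of sampled windows covering it. The two normalizations coincide for $b=1$ and are proportional for $b=N$.

For $\chi=0$, $\lambda=0$, $b=1$, $\psi=\mathbf 1$ and AGM, Algorithm 1 is randomly ordered PIE with step $\sigma/(1+\beta_1)$, followed by $P_{\mathcal C}$.

The vector $\psi$ takes the place of the illumination weights of [4]. Besides $\psi=\mathbf 1$, we study the *tilted weights*
$$\Psi(p)=e^{\kappa(p_1-m)/m},$$
where $\kappa\le m$ is a power of two.

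## 3. Convergence Analysis

**Assumption 3.1.** For a constant $a\in(0,1]$:

(a) The probe is known. Its magnitudes are deterministic and lie in $[a,1]$, and its phases are independent and uniform.

(b) The object is deterministic, satisfies $a\le|z^\natural(x)|\le1$, and is known on the band.

(c) All $N$ positions can be sampled, and $N\le\exp(m^{1/20})$.

**Remark 1.** Empty space beside the specimen provides the band. This is a form of the bright-field boundary condition, whose numerical benefit was observed by Fannjiang and Zhang [8]. At most a fraction $2/R_1$ of the windows meet the band.

An event concerning the probe holds *with high probability* (w.h.p.) if it fails with probability at most $\exp(-cm^{1/10})$ for all $m\ge m_0$. The constants $c,m_0$ depend on $a$ and on the tolerances in the statement. By (c), we may intersect $O(N)$ such events. Expectations of iterates refer to the batches, with the probe and the data fixed.

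Put $h^t=z^t-z^\natural$ and $\ell_j^t=\Lambda_j^t/\beta_1$. For an image $h$, write $\xi_j=U_jh$ and define
$$q_j(h)=\sum_k\frac{(\operatorname{Re}\bar y_{jk}\xi_{jk})^2}{1+|y_{jk}|^2},\qquad e_j^\delta(h)=\sum_{k:\,|\xi_{jk}|\ge\delta|y_{jk}|}|\xi_{jk}|^2,\qquad \|\xi\|_{(\epsilon)}=\max_{|J|\le\epsilon D}\|\xi\|_J.$$
The form $q_j$ measures the error that scan $j$ detects to first order. The term $e_j^\delta$ collects the frequencies where linearization fails.

Define the weights
$$w_j=e^{-\kappa j_1/m},\qquad w(x)=e^{-\kappa(x_1-m)/m},\qquad \|h\|_w^2=\sum_xw(x)|h(x)|^2.$$
If $x=j+p$ lies outside the band, then $x_1=j_1+p_1$ without wrapping, so
$$w_j=w(x)\Psi(p)\le w(x).\tag{2}$$
Let $\bar w=w$ when $\psi=\Psi$, and $\bar w\equiv1$ when $\psi=\mathbf 1$. Our Lyapunov function is
$$V^t=\|h^t\|_{\bar w}^2+\frac\sigma b\sum_j\bar w_j\|\ell_j^t\|^2.$$

Lemma 3.2 bounds its change in one step. Lemmas 3.3–3.5 describe the random probe, and Proposition 3.6 combines them into the global inequality.

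**Lemma 3.2.** *Let $\psi\in\{\mathbf 1,\Psi\}$. For every $\delta\in(0,1)$ and every batch,*
$$V^{t+1}-V^t\le\frac\sigma b\sum_{j\in n^t}\bar w_j\big(G_j^\delta+C_\delta\nu^2D\big),$$
*where*
$$G_j^\delta=-\eta_0q_j(h^t)-\frac{\eta_0}2\|\ell_j^t\|^2+C_1\big(\delta\|h^t\|_{W_j}^2+e_j^\delta(h^t)\big).$$
*The constants $\eta_0\in(0,1)$ and $C_1$ depend only on $\beta_1$, and $C_\delta$ only on $\delta,\beta_1,\sigma$.*

**Lemma 3.3.** *For every $\delta>0$ there are $\epsilon,c,C>0$ with the following property. If $I,P\subset\Omega$ are fixed sets of the same cardinality $K$, then with probability at least $1-Ce^{-cK}$,*
$$\sum_{j\in I}\|U_jh\|_{(\epsilon)}^2\le\delta K\|h\|^2\qquad\text{for all $h$ supported in }P.$$

**Lemma 3.4.** *For all $\delta,\epsilon>0$ there is $\epsilon_1=\epsilon_1(a,\delta,\epsilon)>0$ such that, w.h.p.,*
$$e_j^\delta(h)\le\|U_jh\|_{(\epsilon)}^2\qquad\text{whenever }\|h\|_{W_j}^2\le\epsilon_1D.$$
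*There is also $\epsilon_2=\epsilon_2(a,\delta)>0$ such that, w.h.p., every block $I$ satisfies*
$$\sum_{j\in I}e_j^\delta(h)\le\delta D\|h\|_{W_I}^2\qquad\text{whenever }\|h\|_{W_I}^2\le\epsilon_2D.\tag{3}$$

**Lemma 3.5.** *There is $c=c(a)>0$ such that, for a fixed block $I$ and fixed numbers $c_j\in[0,1]$, w.h.p. all $h$ satisfy*
$$\sum_{j\in I}c_jq_j(h)\ge c\sum_{j\in I}c_j\min_{s\in\mathbb R}\|h-isz^\natural\|_{W_j}^2-m^{-1/20}D\|h\|_{W_I}^2.$$

**Proposition 3.6.** *There is $c_0=c_0(a)>0$ with the following property. For every $\delta\in(0,1)$ there is $\kappa=\kappa(a,\delta)$ such that, w.h.p., every $h\in\mathcal C-z^\natural$ satisfies*
$$\sum_jw_jq_j(h)\ge c_0\,\mathcal E,\qquad\sum_jw_je_j^\delta(h)\le\delta\,\mathcal E,\qquad\text{where }\mathcal E=\sum_jw_j\|h\|_{W_j}^2.$$

From now on, $\kappa=\kappa(a,\beta_1)$ is the value for $\delta_0=\min\{\frac12,\eta_0c_0/(4C_1)\}$. Then, at every state of the algorithm,
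$$\sum_jw_jG_j^{\delta_0}\le-\frac{\eta_0}2\sum_jw_j\big(c_0\|h^t\|_{W_j}^2+\|\ell_j^t\|^2\big).\tag{4}$$
No closeness to the solution is required.

**Theorem 3.7.** *Let Assumption 3.1 hold, and let $\psi=\mathbf 1$ and $1\le b\le N/(3\kappa R_1)$. The following statements hold w.h.p. for both fidelities, both values of $\chi$, all data, all $\lambda\ge0$ and all $z^0\in\mathcal C$.*

*(i) Let $m\ge m_0(a,\beta_1)$. There are $c_*,C_*>0$ such that*
$$\frac1N\mathbb E\|z^t-z^\natural\|^2\le C_*\big(e^{-c_*t}+\nu^2\big)\qquad\text{for all }t.\tag{5}$$
*These constants may depend on the probe, the object, $b,\beta_1$ and $\sigma$, but not on $z^0$, $\lambda$ or the data. If $\nu=0$, then almost surely $z^t\to z^\natural$ and the multiplier increments are square-summable.*

*(ii) Let $m\ge m_0(a,\beta_1,R_1,R_2,b)$. Then (5), with $2\chi(tb)^2/N$ added on the right, holds with constants that depend only on $a,\beta_1,\sigma,R_1,R_2,b$.*

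**Theorem 3.8.** *Let Assumption 3.1 hold, and let $\psi=\Psi$ and $m\ge m_0(a,\beta_1)$. Put $b_*=D$ if $\chi=0$, and $b_*=\min\{b,D\}$ if $\chi=1$. Then w.h.p., for both fidelities, all $1\le b\le N$, all data, all $\lambda\ge0$ and all $z^0\in\mathcal C$,*
$$\frac1N\mathbb E\|z^t-z^\natural\|^2\le Ce^{\kappa R_1}\big(e^{-cb_*t/N}+\nu^2\big),$$
*where $c,C$ depend only on $a,\beta_1,\sigma$.*

For $\nu=0$ and $b\le D$, tilted ADMM therefore reaches mean square error $\epsilon$ in $O(R_1+\log(1/\epsilon))$ epochs. Tilted PIE needs $O(R_1R_2(R_1+\log(1/\epsilon)))$ patterns, whatever the value of $m$. Only the sampled patterns have to be recorded.

**Remark 2.** The constants in Theorem 3.7 deteriorate very quickly with $R_1$, because the proof waits for favorable batches. Part (ii) shows that the time to a fixed accuracy nevertheless stays bounded as the resolution grows. In Theorem 3.8 the time is polynomial, but the bound on noise amplification is exponential in $R_1$. Both theorems treat AITV as a perturbation and do not assert that it improves the reconstruction.

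## 4. Comparison with the Full-Batch Algorithm and a Lower Bound

The test object is a wedge whose phase makes one full turn:
$$z^\natural(x)=\exp\Big(2\pi i\,\frac{\max\{x_1-m,0\}}{n_1-m}\Big).\tag{6}$$
As in the experiments of [4], we start from a constant image.

**Theorem 4.1.** *There is $R=R(a)$ such that the following holds w.h.p. under Assumption 3.1. Take the object (6), $R_1=R$, $R_2=2$, AGM, $\nu=0$, $\psi=\mathbf 1$ and $z^0=\mathbf 1$. If $b=N$, then*
$$\frac1N\|z^t-z^\natural\|^2\ge\frac1{2R}\qquad\text{for all }t.$$
*For $\chi=0$ this holds for every $\beta_1$. For $\chi=1$ it holds for all $\beta_1$ above a threshold that may depend on the probe and on $\sigma$. On the same event, the iterates with $b=1$ converge to $z^\natural$ almost surely for every $\beta_1\ge1$.*

Sampling can thus decide whether the object is found, as suggested in [4]. The next result shows that the order $R_1^2R_2$ for tilted PIE cannot be improved by other weights.

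**Proposition 4.2.** *Let $R_1\ge4$, $m\geq4$, $b=1$ and $\nu=0$, with any probe and any weights $\psi$. Let $z_\pm$ equal $1$ on the band and $\pm1$ elsewhere. For every common $z^0$ and every $T\le R_1^2R_2/100$, one of the objects $z^\natural=z_\pm$ gives $N^{-1}\mathbb E\|z^T-z^\natural\|^2\ge1/8$.*

## 5. Conclusion

With a known random probe, a dense scan and a known band, box-constrained stochastic ADMM and PIE recover the object from every initial image, while the full-batch iteration can fail. Tilted weights give a convergence time linear in the width of the object, measured in sweeps. The results are asymptotic in the probe size, and we have not tested them numerically. Our proofs do not cover unknown probes, coarse raster scans, or objects with no known region.

## Appendix A. Proofs of Lemmas 3.3–3.5

We use four standard facts.

- **(T1)** The probe is a $\sqrt{2\pi}$-Lipschitz image of a standard Gaussian vector, obtained by applying the normal distribution function to each coordinate. Hence an $L$-Lipschitz function of $\omega$ deviates from its mean by $s$ with probability at most $4e^{-cs^2/L^2}$ [14].
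- **(T2)** A set of Gaussian mean width $W$ has a $\tau$-net of size $\exp(CW^2/\tau^2)$ (Sudakov's inequality [14]).
- **(T3)** Let $X_p$ be fixed matrices of size at most $d\times d$, and put $\Sigma=\max\{\|\sum X_p^*X_p\|,\|\sum X_pX_p^*\|\}$. For independent signs or standard Gaussians $\gamma_p$, we have $\mathbb P(\|\sum\gamma_pX_p\|\ge s)\le2de^{-s^2/(2\Sigma)}$ [27].
- **(T4)** Let $M$ be a smooth Lipschitz function of a standard Gaussian vector, with values in a normed space. For $q\ge1$, we have $\mathbb E\|M-\mathbb EM\|^q\le(\pi/2)^q\,\mathbb E\|\sum_p\gamma_p\partial_pM\|^q$, where the $\gamma_p$ are new independent standard Gaussians [22].

### A.1. Proof of Lemma 3.3

Coefficient bounds for random Gabor frames and a fixed signal appear in [21]. To obtain uniformity in $h$, we separate sparse and spread vectors, as in random matrix theory [24].

Let $\Phi(h)=(K^{-1}\sum_{j\in I}\|U_jh\|_{(\epsilon)}^2)^{1/2}$. This is a seminorm bounded by $\|h\|$. We choose small numbers $\tau,\varsigma,\epsilon$ in this order. Split a unit vector as $h=h'+h''$, where $h'$ contains the entries larger than $(\varsigma K)^{-1/2}$ in modulus. There are at most $\varsigma K$ such entries.

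*Sparse part.* By Cauchy–Schwarz,
$$\|\xi\|_{(\epsilon)}^4\le\epsilon D\sum_k|\xi_k|^4.\tag{7}$$
For fixed $h$ in the unit ball, $\mathbb E|(U_jh)_k|^4\le2/D^2$, so $\mathbb E\Phi(h)\le(2\epsilon)^{1/4}$. Since $\sum_j|h(j+p)|^2\le1$ for each $p$, the function $\Phi(h)$ is $K^{-1/2}$-Lipschitz in $\omega$.

The $\varsigma K$-sparse vectors in the unit ball of $\mathbb C^P$ have a $\tau$-net of size $\exp(C\varsigma K\log(e/(\varsigma\tau)))$. For small $\varsigma$, (T1) and a union bound give $\Phi(h')\le(2\epsilon)^{1/4}+2\tau$ for all $h'$.

*Spread part.* Let $\mathcal A_j$ consist of the functions
$$f(x)=\mathbf 1_{P\cap W_j}(x)\,(\mathcal F\zeta)(x-j),$$
where $\zeta$ is $\epsilon D$-sparse and $\|\zeta\|\le1$. This is a deterministic subset of the unit ball, and
$$\|U_jh\|_{(\epsilon)}=\sup_{f\in\mathcal A_j}\Big|\sum_x\omega(x-j)f(x)h(x)\Big|.$$
Apply (7) to the Fourier transform of a Gaussian vector supported in $P\cap W_j$. This bounds the mean width of $\mathcal A_j$ by $C\epsilon^{1/4}\sqrt K$. By (T2), $\mathcal A_j$ has a $\tau$-net of size $\exp(C\sqrt\epsilon K/\tau^2)$.

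In each net vector, delete the entries larger than $(\tau\sqrt{\varsigma K})^{-1}$, and call the resulting set $\mathcal N_j$. The deleted part has $\ell^1$ norm at most $\tau\sqrt{\varsigma K}$, so
$$\|U_jh''\|_{(\epsilon)}\le2\tau+\max_{f\in\mathcal N_j}\Big|\sum_x\omega(x-j)f(x)h''(x)\Big|.$$

For $j\ne j'$, the products $\omega(x-j)\overline{\omega(x-j')}$ with $x\in W_j\cap W_{j'}$ have independent uniform phases. Indeed, since $n_i\ge2m$, the two probe indices differ by a fixed nonzero vector of $\mathbb Z^2$, so the index pairs are the edges of disjoint paths. For $f\in\mathcal N_j$ and $f'\in\mathcal N_{j'}$, Hoeffding's inequality gives
$$\mathbb P\big(|\langle\omega(\cdot-j)f,\ \omega(\cdot-j')f'\rangle|>\tau\big)\le4e^{-c\tau^4\varsigma K}.$$

For small $\epsilon$, a union bound covers all $j,j',f,f'$. Every choice of one vector $\omega(\cdot-j)f$ per position then has a Gram matrix of norm at most $1+K\tau$. Hence $\Phi(h'')\le2\tau+\sqrt{\tau+1/K}$. Adding the two parts proves the lemma for large $K$. Bounded $K$ is covered by enlarging $C$. ∎

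### A.2. Proof of Lemma 3.4

The variable $\operatorname{Re}y_{jk}$ is a sum of independent centered terms bounded by $1/m$, with total variance at least $a^4/2$. The Berry–Esseen theorem gives $\mathbb P(|y_{jk}|\le2\tau)\le C(a)(\tau+1/m)$.

Let $\varphi$ be $1/\tau$-Lipschitz with $\mathbf 1_{[0,\tau]}\le\varphi\le\mathbf 1_{[0,2\tau]}$ on $[0,\infty)$. Then $D^{-1}\sum_k\varphi(|y_{jk}|)$ is $1/(\tau m)$-Lipschitz in $\omega$. For small $\tau=\tau(a,\epsilon)$, (T1) shows that w.h.p. every $y_j$ has at most $\epsilon D/2$ entries of modulus at most $\tau$.

Put $\epsilon_1=\epsilon\delta^2\tau^2/2$. If $\|h\|_{W_j}^2\le\epsilon_1D$, at most $\epsilon D/2$ entries of $U_jh$ reach $\delta\tau$. The sum defining $e_j^\delta(h)$ then has at most $\epsilon D$ terms, which proves the first claim.

For (3), cover $W_I$ by four blocks and apply Lemma 3.3 to each, with tolerance $\delta/4$. ∎

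### A.3. Proof of Lemma 3.5

*Expectation.* Fix $j,k,h$, and put $Z=\operatorname{Re}\bar y_{jk}\xi_{jk}$. Replacing $h$ by $h-isz^\natural$ with $s\in\mathbb R$ leaves $Z$ unchanged. Let $\mathsf z=|\omega|\circ S_jz^\natural$ and $\mathsf h=|\omega|\circ S_j(h-isz^\natural)$, with $s$ chosen so that $\langle\mathsf z,\mathsf h\rangle$ is real. With independent uniform phases $\zeta_p$,
$$Z=\frac1{2D}\sum_{p,p'}\bar\zeta_p\zeta_{p'}\big(\bar{\mathsf z}_p\mathsf h_{p'}+\bar{\mathsf h}_p\mathsf z_{p'}\big).$$
The constant $1$ and the products $\bar\zeta_p\zeta_{p'}$ with $p\ne p'$ are orthonormal. For large $m$ this gives
$$\mathbb EZ^2\ge\frac{2\|\mathsf z\|^2\|\mathsf h\|^2+2\langle\mathsf z,\mathsf h\rangle^2-4\|\mathsf h\|^2}{4D^2}\ge\frac{a^4\|\mathsf h\|^2}{4D}.$$
Khintchine's inequality and Cauchy–Schwarz give $\mathbb E[Z^2(1+|y_{jk}|^2)]\le C\|\mathsf h\|^2/D$. Hence
$$\mathbb E\frac{Z^2}{1+|y_{jk}|^2}\ge\frac{(\mathbb EZ^2)^2}{\mathbb E[Z^2(1+|y_{jk}|^2)]}\ge\frac{c\|\mathsf h\|^2}D.$$
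Summing over $k$ yields $\mathbb Eq_j(h)\ge c\min_s\|h-isz^\natural\|_{W_j}^2$.

*Reduction to two matrices.* Translate so that $I=Q$. We may then work in $\mathbb Z^2$, with $\omega$ extended by zero. It suffices to prove $\|M-\mathbb EM\|\le m^{-1/20}$ w.h.p. for
$$M=\frac1D\sum_{j\in Q}c_jU_j^\sharp\operatorname{diag}(\phi(y_j))U_j$$
in the two cases
$$(\sharp,\phi(y))=\Big(*,\frac{|y|^2}{1+|y|^2}\Big)\quad\text{and}\quad\Big(\top,\frac{\bar y^2}{1+|y|^2}\Big).$$
Both functions $\phi$ are smooth and bounded by one, with bounded derivatives. We have $(U_j^\sharp\xi)(x)=\tilde\omega(x-j)(\mathcal F^\sharp\xi)(x-j)$, where $\tilde\omega$ is $\bar\omega$ or $\omega$. Fourier transforms are extended periodically.

Let $\partial_p$ be the derivative in $\arg\omega(p)$. Since $M$ is Hermitian or symmetric, the two norms in (T3) for $X_p=\partial_pM$ both equal
$$\Sigma=\sup_{\|h\|=1}\sum_p\|(\partial_pM)h\|^2.$$
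Put $L=m^{1/10}$. We claim that $\Sigma\le Cm^{-1/4}$ outside an event of probability $Ce^{-cL^2}$.

Let $h$ be a unit vector. When the derivative falls on $U_j^\sharp$, only $j=x-p$ contributes to entry $x$. The squared moduli of these terms sum over $p$ and $x$ to at most $1/D$.

The other three terms, up to factors of modulus at most one, have the form
$$Y(p,x)=\frac1D\sum_{j\in Q}f(j+p)\,\tilde\omega(x-j)\,v_j(x-j+\iota p),\qquad\iota\in\{-1,1\}.$$
They are of two types.

- The derivative falls on $\phi(y_j)$. Then $f=z^\natural/m$ or $f=\bar z^\natural/m$, and $v_j=c_j\mathcal F^\sharp(\phi'(y_j)\circ U_jh)$, where $\phi'$ is a Wirtinger derivative.
- The derivative falls on $U_j$. Then $f=h$ and $v_j=c_j\mathcal F^\sharp\phi(y_j)/m$.

In both types, $v_j$ has norm at most $C$ over one period. Substitute $u=x+\iota p$ and define
$$A_u=\big[f(j+p)\,\tilde\omega(u-\iota p-j)\big]_{p,j\in Q},\qquad\varrho_u=\sum_{j\in Q}|v_j(u-j)|^2.$$
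The matrix $A_u$ vanishes unless $u$ lies in a square of side $3m$. Summing over that square,
$$\sum_{p,x}|Y(p,x)|^2\le\frac1{D^2}\sum_u\|A_u\|^2\varrho_u,\qquad\sum_u\varrho_u\le CD.\tag{8}$$
The Frobenius norm gives $\|A_u\|^2\le D$, so $\Sigma\le C$ for every probe.

*First type.* Write $A_u=\sum_s\tilde\omega(s)E_s$. The matrices $E_s$ are deterministic, and each has at most one nonzero entry in every row and column. Thus $\sum E_sE_s^*$ and $\sum E_s^*E_s$ are diagonal, with entries at most one. By symmetry of the phases and (T3), $\max_u\|A_u\|\le L$ with the claimed probability. Then (8) is at most $CL^2/D$.

*Second type.* The law of $y_{jk}$ does not depend on $k$, so $\mathbb Ev_j(s)=0$ for $s\not\equiv0\pmod m$. Each $v_j(s)$ is $C/m$-Lipschitz in $\omega$. By (T1), all these entries have modulus at most $L/m$ with the claimed probability. Then $\varrho_u\le1+L^2$.

Next expand $\sum_u\operatorname{tr}(A_uA_u^*)^2$. The coefficient of $h(j+p)\bar h(j+p')h(j'+p')\bar h(j'+p)$ is
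$$\Theta(s,s')=\sum_x\tilde\omega(x)\overline{\tilde\omega(x+s)}\,\tilde\omega(x+s+s')\overline{\tilde\omega(x+s')},\qquad s=\iota(p-p'),\quad s'=j-j'.$$
If $s,s'\ne0$, this sum has mean zero, and each phase occurs in at most four terms. The bounded differences inequality gives $|\Theta|\le Lm$ for all such pairs, with the claimed probability. In every case $|\Theta|\le D$.

The moduli of the products of $h$ sum to at most $(\sum_{p,j}|h(j+p)|^2)^2\le D^2$. Those with $p=p'$ or $j=j'$ sum to at most $2D$. Therefore
$$\sum_u\|A_u\|^4\le3Lm^5,\qquad\sum_u\|A_u\|^2\le CL^{1/2}m^{7/2}.$$
So (8) is at most $CL^{5/2}m^{-1/2}=Cm^{-1/4}$. None of the exceptional events depends on $h$, which proves the claim.

*Concentration.* Apply (T4) with $q=m^{1/10}$, and then (T3) conditionally on the probe:
$$(\mathbb E\|M-\mathbb EM\|^q)^{1/q}\le C\sqrt q\,(\mathbb E\Sigma^{q/2})^{1/q}\le Cm^{-3/40}.$$
Markov's inequality gives $\mathbb P(\|M-\mathbb EM\|>m^{-1/20})\le e^{-q}$ for large $m$. ∎

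## Appendix B. Remaining Proofs of Section 3

### B.1. Proof of Lemma 3.2

*A scalar inequality.* Put $\eta_0=\min\{\frac1{1+\beta_1},\frac{\beta_1}{2+2\beta_1}\}$. In both cases of (1), the radial map fixes $\sqrt d$ and has slope between $\frac{\beta_1}{2+2\beta_1}$ and $\frac{\beta_1}{1+\beta_1}$. Each entry of $g_j$ therefore has the form
$$g=-\eta\,(|x|-\sqrt d)\operatorname{sgn}x,\qquad x=y+\xi-\ell,\quad\eta\in[\eta_0,1-\eta_0],$$
where $y,\xi,\ell$ are the corresponding entries of $y_j,U_jh^t,\ell_j^t$.

Let $s=\operatorname{sgn}y$ and $A=\operatorname{Re}\bar s\xi$. Suppose first that $\sqrt d=|y|$. We claim
$$2\operatorname{Re}\bar g\xi+|g|^2-|\ell|^2\le-\eta_0A^2-\tfrac34\eta_0|\ell|^2+C|\xi|^2\big(\delta+\mathbf 1_{|\xi|\ge\delta|y|}\big).\tag{9}$$
Since $|g|\le(1-\eta_0)(|\xi|+|\ell|)$, the left side is at most $-\eta_0|\ell|^2+4|\xi||\ell|+3|\xi|^2$. This proves (9) when $|\ell|\ge32|\xi|/\eta_0$. Otherwise every term is $O(|\xi|^2)$, which settles the case $|\xi|\ge\delta|y|$.

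In the remaining case we use
$$\big|(|x|-|y|)\operatorname{sgn}x-s\operatorname{Re}\bar s(x-y)\big|\le C|x-y|^2/|y|.\tag{10}$$
This is Taylor's formula for $|x-y|\le|y|/2$ and is trivial otherwise. With $A'=\operatorname{Re}\bar s\ell$, it gives $g=-\eta(A-A')s+O(\delta|\xi|)$. Up to $O(\delta|\xi|^2)$, the left side of (9) is then
$$((1-\eta)A+\eta A')^2-A^2-|\ell|^2\le-\eta A^2-(1-\eta)|\ell|^2.$$
This proves (9).

For general $d$, put $\zeta=|\sqrt d-|y||$. At fixed $\eta$, the value of $g$ changes by at most $\zeta$. The left side of (9) increases by at most
$$2\zeta(2|\xi|+|\ell|)+\zeta^2\le\delta|\xi|^2+\tfrac14\eta_0|\ell|^2+C_\delta\zeta^2.$$
Note also that $A^2$ dominates the corresponding term of $q_j$.

*The AITV term.* The regularizer is $2\lambda$-Lipschitz in each complex coordinate of $v$. By minimality, every entry of $\beta_2(v+\Upsilon^t/\beta_2-\nabla z^t)$ has modulus at most $2\lambda$. Thus $\|r\|_\infty\le8\lambda/(\beta_1D)$ and $\|r\|_{W_j}^2\le C\nu^2D$.

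*One iteration.* Put $\Delta=z^{t+1}-z^t$. Both $\Delta$ and $h^t$ vanish on the band. At each other pixel, test the variational inequality of the projection against $z^\natural(x)$. Multiplying by $\bar w(x)$ and using (2) gives
$$\|h^{t+1}\|_{\bar w}^2-\|h^t\|_{\bar w}^2\le\frac{2\sigma}b\sum_{j\in n^t}\bar w_j\operatorname{Re}\big[\langle g_j,U_j(h^t+\Delta)\rangle+\langle r,h^t+\Delta\rangle_{W_j}\big]-\|\Delta\|_{\bar w}^2.$$
For $j\in n^t$ we have $\ell_j^{t+1}=\chi(g_j-U_j\Delta)$, so
$$\|\ell_j^{t+1}\|^2\le\|g_j\|^2-2\operatorname{Re}\langle g_j,U_j\Delta\rangle+\|\Delta\|_{W_j}^2.$$
The terms $\langle g_j,U_j\Delta\rangle$ cancel, and $\|\Delta\|_{\bar w}^2\ge\bar w_j\|\Delta\|_{W_j}^2$ for every $j$. Hence
$$V^{t+1}-V^t\le\frac\sigma b\sum_{j\in n^t}\bar w_j\Big[2\operatorname{Re}\langle g_j,U_jh^t\rangle+\|g_j\|^2-\|\ell_j^t\|^2+2\operatorname{Re}\langle r,h^t+\Delta\rangle_{W_j}-\frac{1-\sigma}\sigma\|\Delta\|_{W_j}^2\Big].$$
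The last two terms are at most $\delta\|h^t\|_{W_j}^2+C_\delta\nu^2D$. Summing the scalar inequality over the frequencies bounds the first three. ∎

### B.2. Proof of Proposition 3.6

The error $h$ vanishes on the band and satisfies $|h|\le2$. By (2),
$$\mathcal E=\|h\|_w^2\sum_p\Psi(p)\ge\frac D{3\kappa}\|h\|_w^2.\tag{11}$$

*Step 1: spreading, uniformly in $\kappa$.* Partition $\Omega$ into tiles $P_{i,l}$ of width $m/\kappa$ and height $m$, with $P_{0,0}$ at the origin. Let $h_{i,l}$ be the restriction of $h$ to $P_{i,l}$. Set $h_{i,l}=0$ for $i\ge\kappa R_1$, since windows wrap only into the band.

For $j\in P_{i,l}$, the triangle and Cauchy–Schwarz inequalities give
$$\|U_jh\|_{(\epsilon)}^2\le C\sum_{s=0}^\kappa\ \sum_{l'\in\{l,l+1\}}e^{s/2}\|U_jh_{i+\kappa-s,l'}\|_{(\epsilon)}^2.$$
For $x\in P_{i+\kappa-s,l'}$ we have $w_j\le e^{1-s}w(x)$. Apply Lemma 3.3, with $K=D/\kappa$ and tolerance $\delta'$, to these pairs of tiles. Then
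$$\sum_jw_j\|U_jh\|_{(\epsilon)}^2\le C\delta'\frac D\kappa\|h\|_w^2\sum_{s\ge0}e^{-s/2}\le C'\delta'\mathcal E,$$
where $C'$ is absolute. Take $\delta'=\delta/(2C')$. This fixes $\epsilon$, and then $\epsilon_1$ in Lemma 3.4, independently of $\kappa$.

*Step 2: windows with a large error carry little weight.* Call $j$ large if $\|h\|_{W_j}^2>\epsilon_1D$. Fix $j_2$ and put $E(j_1)=\|h\|_{W_j}^2/D$. Then $E(0)=0$, $E\le4$ and $|E(j_1+1)-E(j_1)|\le4/m$.

Let $J$ be the first large index, if there is one. The large indices contribute at most $(8m/\kappa)e^{-\kappa J/m}$ to $\sum_{j_1}w_jE(j_1)$. On the other hand, $E\ge\epsilon_1/2$ on $[J-\epsilon_1m/8,J]$, so the whole sum is at least $(\epsilon_1^2m/16)e^{-\kappa J/m}$. Summing over $j_2$,
$$\sum_{j\text{ large}}w_j\|h\|_{W_j}^2\le\frac{128}{\kappa\epsilon_1^2}\,\mathcal E.$$

Take $\kappa\ge256/(\delta\epsilon_1^2)$. On large windows use $e_j^\delta(h)\le\|h\|_{W_j}^2$. On the others use Lemma 3.4 and Step 1. This proves the second inequality.

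*Step 3: the tilt removes the local phase ambiguity.* We have
$$\min_s\|h-isz^\natural\|_{W_j}^2\ge\|h\|_{W_j}^2-\frac{\|S_jh\|_1^2}{a^2D}.$$
Cauchy–Schwarz with the weights $\Psi^{1/2}$, followed by (2) and (11), gives
$$\frac1D\sum_jw_j\|S_jh\|_1^2\le\frac1D\Big(\sum_p\Psi(p)^{1/2}\Big)^2\|h\|_w^2\le\frac{4D}{\kappa^2}\|h\|_w^2\le\frac{12}\kappa\mathcal E.$$

Apply Lemma 3.5 on each block $j_0+Q$ with $c_j=w_j/w_{j_0}$. Every pixel outside the band lies in at most four of the sets $W_I$, and there $w_{j_0}\le e^\kappa w(x)$. Hence
$$\sum_jw_jq_j(h)\ge\Big[c\Big(1-\frac{12}{a^2\kappa}\Big)-12\kappa e^\kappa m^{-1/20}\Big]\mathcal E.$$
For $\kappa\ge24/a^2$ and large $m$, the bracket is at least $c_0=c/4$. ∎

### B.3. Proof of Theorem 3.7

We first record an elementary lemma.

**Lemma B.1.** *Let $X_t\in[0,\bar X]$ be an adapted process, and let $\gamma,\pi,\rho\in(0,1)$ and $\nu'\ge0$. Suppose that, conditionally on the past:*

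- *$X_{t+1}\le(1-\gamma)X_t+\nu'$ with probability at least $\pi$;*
- *$\mathbb E_tX_{t+1}\le(1-\gamma)X_t+\nu'$ whenever $X_t\le\rho$.*

*Then $\mathbb EX_t\le C(e^{-ct}+\nu')$, where $c,C$ depend only on $\gamma,\pi,\rho,\bar X$.*

*Proof.* We may assume $\nu'\le\gamma\rho/2$. Choose $p>0$ with $\pi(1-\gamma/2)^{-p}\ge2$. Define a concave function by $\varphi(0)=0$ and $\varphi'(x)=\min\{1,(\rho/(2x))^{p+1}\}$. For $x\ge\rho/2$ it has the form $\varphi(x)=\varphi(\infty)-Ax^{-p}$ with $A>0$.

If $X_t>\rho$, the first hypothesis gives
$$\mathbb E_t\varphi(X_{t+1})\le\varphi(\infty)-\pi A\big((1-\gamma/2)X_t\big)^{-p}\le\varphi(X_t)-A\bar X^{-p}.$$
If $X_t\le\rho$, concavity and the second hypothesis give
$$\mathbb E_t\varphi(X_{t+1})\le\varphi(X_t)-2^{-p-1}\gamma X_t+\nu'.$$
On $[0,\bar X]$, the function $\varphi(x)$ is comparable to $x$. So $\mathbb E_t\varphi(X_{t+1})\le(1-c)\varphi(X_t)+\nu'$ in both cases, and iterating proves the lemma. ∎

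We apply it to $X_t=V^t/D$ with $\nu'=C\nu^2$. We may assume $\nu\le1$. An updated multiplier then satisfies $\|\ell_j^{t+1}\|\le(1-\eta_0)\|\ell_j^t\|+5m$, so $X_t$ is bounded.

*A good batch always exists.* Put $\pi_j=w_j/\sum_{j'}w_{j'}$. Since $\sum_jw_j\ge mn_2/(3\kappa)$,
$$\frac{e^{-\kappa R_1}}N\le\pi_j\le\frac{3\kappa R_1}N\le\frac1b.$$
By (4),
$$\sum_j\pi_jG_j^{\delta_0}\le-\gamma V^t,\qquad\gamma=ce^{-\kappa R_1}b_*/N,\tag{12}$$
with $b_*$ as in Theorem 3.8. Because $\pi_j\le1/b$, the mean of the $b$ smallest values $G_j^{\delta_0}$ is at most the left side of (12). That batch is drawn with probability $\binom Nb^{-1}$. Lemma 3.2 now gives the first hypothesis of Lemma B.1.

*Local contraction.* Take $\delta=\min\{\frac12,\eta_0c_0e^{-\kappa R_1}/(10C_1)\}$. Since $q_j\ge0$ and $e^{-\kappa R_1}\le w_j\le1$, Proposition 3.6 gives $\sum_jq_j(h)\ge c_0e^{-\kappa R_1}D\|h\|^2$. Suppose that
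$$\sum_je_j^\delta(h^t)\le4\delta D\|h^t\|^2.\tag{13}$$
Then
$$\sum_jG_j^\delta\le-\frac{\eta_0}2\Big(c_0e^{-\kappa R_1}D\|h^t\|^2+\sum_j\|\ell_j^t\|^2\Big),$$
and averaging Lemma 3.2 over the batch gives the second hypothesis.

Almost surely no $y_{jk}$ vanishes. The left side of (13) is then zero once $\|h^t\|<\delta\min_{j,k}|y_{jk}|$. This proves (5).

If $\nu=0$, then $\sum_tV^t<\infty$ almost surely. In that case also $\Upsilon^{t+1}=\beta_2\nabla(z^t-z^{t+1})$. The remaining assertions of (i) follow.

*Uniform constants.* Let $\chi=0$. Then $X_t\le4R_1R_2$, and $\gamma=ce^{-\kappa R_1}/(R_1R_2)$ does not depend on $m$. By (3), inequality (13) holds whenever $X_t\le\epsilon_2(a,\delta)$.

Moreover, $G_j^{\delta_0}\ge-V^t$ for all $j$. By (12), the set $\{j:G_j^{\delta_0}\le-\gamma V^t/2\}$ has $\pi$-measure at least $\gamma/2$. It therefore contains at least $\gamma N/(6\kappa R_1)$ positions. For large $m$, the whole batch falls in this set with probability bounded below independently of $m$. Lemma B.1 proves (ii) for $\chi=0$.

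Finally, run $\chi=0$ and $\chi=1$ with the same batches and proximal selections. The images agree until some position is drawn twice. Within $t$ iterations this has probability at most $(tb)^2/(2N)$. Since $\|h^t\|^2\le4N$, part (ii) follows for $\chi=1$. ∎

### B.4. Proof of Theorem 3.8

Put $H_t=\mathbb E\|h^t\|_w^2$ and $L_t=\mathbb E\sum_jw_j\|\ell_j^t\|^2$. Both $V^0$ and $\sum_jw_j$ are at most $Cmn_2$. Lemma 3.2 and (4) give
$$\mathbb EV^{t+1}\le\mathbb EV^t-\frac cN(DH_t+L_t)+\frac{CD}Nmn_2\nu^2.\tag{14}$$
Since $DH_t+L_t\ge b_*\mathbb EV^t$,
$$\mathbb EV^t\le Cmn_2\Big(e^{-cb_*t/N}+\frac D{b_*}\nu^2\Big).\tag{15}$$
We claim that $H_t\le Cmn_2(e^{-cb_*t/N}+\nu^2)$. For $b_*=D$ this is contained in (15).

Otherwise $b_*=b<D$. In one step, the multiplier part of $\mathbb EV^t$ decreases by at most $\sigma L_t/N\le(b/N)\mathbb EV^t$. So (14) and (15) imply
$$H_{t+1}\le\Big(1-\frac{cD}N\Big)H_t+\frac{CD}Nmn_2\big(e^{-cbt/N}+\nu^2\big).$$
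Induction gives the claim with $c/4$ in the exponent. The theorem follows because $w(x)\ge e^{-\kappa R_1}$ and $mn_2\le N$. ∎

## Appendix C. Proofs of Section 4

### C.1. Proof of Theorem 4.1

Define
$$f(z)=\frac1{2N}\sum_j\big\||U_jz|-|y_j|\big\|^2,\qquad\Gamma(z)=\frac1m\max_j\min_\theta\|z-e^{i\theta}z^\natural\|_{W_j}.$$
Then $f\le D\Gamma^2/2$ and $\Gamma(\mathbf 1)\le4\pi/R$.

*Step 1: an energy barrier.* We show that there are $\rho\in(0,\frac12)$ and $c>0$, depending only on $a$, such that w.h.p.
$$\Gamma(z)=\rho\quad\Longrightarrow\quad f(z)\ge f_*:=c\rho^2D/R.\tag{16}$$

Let $j_*$ and $\theta$ attain $\Gamma(z)$, and put $h=e^{-i\theta}z-z^\natural$. Consider the blocks containing a position whose window meets $W_{j_*}$. There are at most nine; call their union $\mathcal I$. Windows sharing at least $D/4$ pixels have optimal phase factors within $4\rho$ of each other. Hence $\|h\|_{W_I}\le C\rho m$ for each of these blocks $I$.

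With $\tilde h=h/z^\natural$ and $|z^\natural|=1$,
$$\min_s\|h-isz^\natural\|_{W_j}^2=\|\operatorname{Re}\tilde h\|_{W_j}^2+\frac1{2D}\sum_{x,x'\in W_j}|\operatorname{Im}\tilde h(x)-\operatorname{Im}\tilde h(x')|^2.$$
Cut $W_{j_*}$ into sixteen equal squares. Two pixels in the same or adjacent squares lie in at least $D/4$ common windows. Any other pair is joined through a bounded chain of adjacent squares. Averaging over the intermediate pixels gives
$$\sum_{j\in\mathcal I}\min_s\|h-isz^\natural\|_{W_j}^2\ge cD\min_s\|h-isz^\natural\|_{W_{j_*}}^2=c\rho^2D^2.$$
The equality holds because the optimality of $\theta$ gives $\sum_{W_{j_*}}\operatorname{Im}\tilde h=0$.

By (10),
$$\big\||U_jz|-|y_j|\big\|^2\ge q_j(h)-C\delta\|h\|_{W_j}^2-e_j^\delta(h).$$
If $\rho$ is small in terms of $\delta$, Lemma 3.5 and (3) yield
$$2Nf(z)\ge\big(c-C\delta-Cm^{-1/20}\big)\rho^2D^2.$$
Choose $\delta$ small, then $\rho$. Since $N=2RD$, this proves (16).

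*Step 2: the winding number.* Fix $R$ so large that $\Gamma(\mathbf 1)<\rho$ and $f(\mathbf 1)\le8\pi^2D/R^2<f_*$. Let $\mathcal O$ be the connected component of $\mathbf 1$ in $\{z\in\mathcal C:f(z)<f_*\}$. By (16), $\Gamma<\rho$ on $\mathcal O$.

For $z\in\mathcal O$, put $\mu_j=D^{-1}\sum_{W_j}z\bar z^\natural$. These numbers have modulus at least $1/2$, and neighboring ones differ by at most $2/m$. The closed polygon through $\mu_{(0,0)},\dots,\mu_{(n_1-1,0)}$ therefore avoids zero. Its winding number is constant on $\mathcal O$ and equals $-1$ at $z=\mathbf 1$.

Some vertex must then satisfy $\operatorname{Re}\mu_j\le0$, which gives $\|z-z^\natural\|^2\ge D|\mu_j-1|^2\ge D$. It remains to show that the full-batch iterates stay in $\mathcal O$. Put $\eta=1/(1+\beta_1)$.

*Step 3: the case $\chi=0$.* The iteration is a projected gradient step of size $\sigma\eta<1$ for
$$\tilde f(z)=\frac1{2N}\sum_j\big\|U_jz-|y_j|\circ\operatorname{sgn}(U_jz^t)\big\|^2.$$
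This function is convex and has a 1-Lipschitz gradient. It majorizes $f$ and equals $f$ at $z^t$. So $f\le f(z^t)$ on the segment $[z^t,z^{t+1}]$, and the iterates stay in $\mathcal O$.

*Step 4: the case $\chi=1$.* We compare with a subgradient flow, as in [13]. Let $\mathcal H(z)$ be the set of vectors
$$\frac1N\sum_jU_j^*(U_jz-|y_j|\circ s_j)+\mathsf n,$$
where $s_{jk}$ is a subgradient of the modulus at $(U_jz)_k$ and $\mathsf n$ is normal to $\mathcal C$ at $z$. This map has a closed graph and convex values. Along an absolutely continuous curve in $\mathcal C$, the chain rule for convex functions gives, at almost every time,
$$\frac d{ds}f(z(s))=\operatorname{Re}\langle\zeta,\dot z(s)\rangle\qquad\text{for all }\zeta\in\mathcal H(z(s)).\tag{17}$$

The set $\{z:0\in\mathcal H(z)\}$ is semialgebraic. It has finitely many components, each connected by continuous paths that are $C^1$ outside finitely many points [3]. By (17), $f$ takes finitely many values on it. Choose $f_1\in(f(\mathbf 1),f_*)$ different from all of them.

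For $\eta\le1/4$, the recursion $\max_j\|\ell_j^{t+1}\|\le2\eta(2m+\max_j\|\ell_j^t\|)$ gives $\|\ell_j^t\|\le8\eta m$. Interpolate the iterates linearly with time step $\sigma\eta$. The interpolants have uniformly bounded speed, and the pairs $(z,-\dot z)$ approach the graph of $\mathcal H$ uniformly as $\eta\to0$. By the convergence theorem for differential inclusions [1, Section 1.4], their uniform limits solve $\dot z\in-\mathcal H(z)$.

Suppose the interpolants leave $\mathcal O$ along a sequence $\eta\to0$. Each then reaches the level $f_*$. Restart its clock at its last previous visit to the level $f_1$. Since $f$ is Lipschitz on $\mathcal C$, we have $f\ge f_1$ on an interval $[0,s_0]$ independent of $\eta$.

A subsequential limit satisfies $f(z(s))=f_1-\int_0^s\|\dot z\|^2\ge f_1$ by (17). It is therefore constant, so $0\in\mathcal H(z(0))$. This contradicts the choice of $f_1$.

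*Step 5: the case $b=1$.* For AGM and $\nu=0$, the left side of (9), divided by $\eta$, is nondecreasing in $\eta$. For every $\beta_1\ge1$, Lemma 3.2 thus holds with $G_j^\delta$ replaced by $2\eta$ times its expression for $\beta_1=1$. The proof of Theorem 3.7(i) then applies to all these penalties on the probe event for $\beta_1=1$. ∎

### C.2. Proof of Proposition 4.2

Run the algorithm for $z_+$ and $z_-$ with the same positions. Their data agree on every window that misses the band. By induction, the runs can differ at a pixel $x$ only if a time-ordered chain of overlapping sampled windows connects the band to $x$.

At least a quarter of the pixels lie $n_1/4$ or more columns from the band. For such a pixel, the chain contains at least $L=\lceil R_1/4\rceil$ windows. A given window meets at most $4D$ windows. Counting the last $L$ windows of the chain backward from $x$, the probability that a chain exists is at most
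$$\binom TL\Big(\frac{4D}N\Big)^L\le\Big(\frac{16eT}{R_1^2R_2}\Big)^L\le\frac12.$$
When the runs agree at $x$, their two squared errors at $x$ have mean at least one. Averaging over the pixels and the two objects gives the bound $1/8$. ∎
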